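# Optimality of Uncertainty Sampling for Active Learning under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling is the usual way to save labels in practice, but little is known about how its label cost compares with that of other active learners on general data. We study the rule that queries with probability $1/(1+\mu g)$, where $g$ is the gap between the two largest predicted class probabilities. For any finite class $\mathcal H$, any number of labels and any data distribution, we obtain excess error $\varepsilon$ with confidence $1-\delta$ from $O\big(\mu_\star^2(\log(|\mathcal H|/\delta)+\log\log(1/\varepsilon))\big)$ labels. No realizability or low-noise assumption is made. The number $\mu_\star$ solves a scalar equation involving only the law of the noise margin, and the learner does not need to know it. We also prove a lower bound for every such law with non-negative mean: on some class of size at most $1/\varepsilon$, every pool-based learner needs $\Omega(\mu_\star^2\log(1/\delta))$ labels. The two bounds match up to a universal constant when $\delta\le\varepsilon$. For well-specified models, maximum likelihood retraining attains the same guarantee.

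## 1 Introduction

Labels are often the most expensive part of a training set. Active learning lowers this cost by letting the learner choose which examples are annotated, either from a stream or from a large pool. The most common method is *uncertainty sampling* [1], which asks for labels where the current predictor hesitates.

Raj and Bach [2] studied the rule that queries an example with probability

$$\sigma_\mu(g)=\frac{1}{1+\mu\max\{g,0\}},\tag{1}$$

where $g$ is the gap between the two best scores. For linear predictors on separable data, they proved an $O(1/n)$ error bound after $n$ examples, with two or more classes. Several questions remained. How many labels does the rule need, and how should $\mu$ be chosen? What happens under general noise, such as that of Tsybakov [3]? Could a more aggressive rule, or an entirely different active learner, do better?

We answer these questions for general classes of predictors, applying (1) to predicted probabilities. Our contributions are the following.

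- (i) We associate with any classifier and distribution a number $\mu_\star$, defined by a fixed-point equation built from (1). Its square gives the familiar rates for bounded, Tsybakov and agnostic noise, and covers all other noise distributions as well.
- (ii) We give a streaming algorithm that samples according to (1) and needs about $\mu_\star^2\log(|\mathcal H|/\delta)$ labels on every distribution. The bound involves no disagreement coefficient and does not depend on the number of classes.
- (iii) For well-specified models, we prove the same bound for ordinary retraining on the queried examples, without importance weights.
- (iv) We prove matching lower bounds for each noise distribution separately. They hold for learners with an unlimited pool.

### 1.1 Related Work

The closest results are two general analyses of binary active learning. Hanneke and Yang [4] obtained near-minimax rates under bounded and Tsybakov noise when the Bayes classifier belongs to the class. Their proof sums costs over dyadic noise levels. In their setting, this sum anticipates our upper bound up to logarithmic factors. Their algorithm makes repeated queries in small cells and needs a very large pool. Hanneke [5] proved that, with no assumption on the noise, the optimal leading term is of order $D\beta^2/\varepsilon^2$, where $D$ is the VC dimension and $\beta$ is the best error in the class.

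Neither result improves on the order $\varepsilon^{-2}$ when $\beta$ is constant and the class is slightly misspecified. Our bound can be polynomially smaller there (Section 4). For VC classes it carries a factor $\log(1/\varepsilon)$ that the leading term in [5] does not, and it omits the refinements in [4, 5] for classes with small star number.

Other guarantees use the geometry of the class, through log-concavity [6], experimental design [7, 8], or disagreement coefficients and eluder dimensions [9, 10, 11]. They can give exponential savings for particular classes. Our optimality statements concern the cost imposed by the noise when only the size or dimension of the class is constrained.

For the binary perceptron, a rule of the form (1) goes back to Cesa-Bianchi, Gentile and Zaniboni [12]. Mussmann and Liang [13] and Liu and Li [14] interpret uncertainty sampling as optimization of a modified loss.

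Several of our tools are borrowed. The well-specified analysis is inspired by inverse gap weighting for contextual bandits [15, 16, 17]. The general algorithm combines defensive forecasting [18], the multiplicative update of [19], and a stationary distribution as in [20]. The lower bounds use hidden regions [21], biased coins [22], and information arguments [23, 24].

## 2 Background

### 2.1 Uncertainty Sampling

Let $(x_t,y_t)$ be i.i.d. from a distribution $\mathcal P$ on $\mathcal X\times\{1,\dots,k\}$, with $k\ge2$. Write $P_j(x)=\mathbb P(y=j\mid x)$, and let $h^\star$ be a Bayes classifier. A classifier $h$ has error $\operatorname{err}(h)=\mathbb P(h(x)\ne y)$. A randomized classifier maps $x$ to a probability vector $\pi(x)$ and has error $1-\mathbb E\,\pi_y(x)$.

**Sampling rule.** For a probability vector $p$, let $\operatorname{gap}(p)$ be its largest entry minus its second largest. Our algorithms compute a forecast $p$ at $x_t$ and query $y_t$ with probability $\sigma_\mu(\operatorname{gap}(p))$. We write $z_t\in\{0,1\}$ for this decision and $N$ for the total number of queries.

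**General active learners.** A pool-based learner sees the whole sequence $x_1,x_2,\dots$ and queries labels adaptively. It stops almost surely and returns a possibly randomized classifier. It is *$(\varepsilon,\delta)$-correct for $\mathcal H$* if, for every $\mathcal P$, its error is at most $\inf_{h\in\mathcal H}\operatorname{err}(h)+\varepsilon$ with probability at least $1-\delta$.

Throughout, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. Constants are universal unless stated otherwise.

### 2.2 Margins and noise

The *signed margin* of a classifier $h$ is

$$m_h(x)=P_{h(x)}(x)-\max_{j\ne h(x)}P_j(x)\in[-1,1].$$

It is negative where $h$ is not Bayes optimal. Define

$$b_h=\sup\big\{\mathbb E\,w(x)\;:\;w:\mathcal X\to[0,1],\ \mathbb E[w(x)m_h(x)]\le0\big\}.$$

This is the largest mass of a region on which $h$ has no advantage on average. In reliability theory it is called a buffered failure probability [25]. For a Bayes classifier it equals $\mathbb P(m_h=0)$.

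Set $\rho_h(\mu)=b_h+\mathbb E\,\sigma_\mu(m_h(x))$. The *critical parameter* $\mu_h(\varepsilon)$ is the solution of $\varepsilon\mu=\rho_h(\mu)$, that is,

$$\varepsilon\mu\;=\;b_h+\mathbb E\,\frac1{1+\mu\max\{m_h(x),0\}}.\tag{2}$$

The solution exists and is unique because $\rho_h$ is positive, continuous and non-increasing. It depends only on $\varepsilon$ and the law of $m_h(x)$. Since $1/(1+\mu)\le\rho_h(\mu)\le2$, we have $1\le\mu_h(\varepsilon)\le2/\varepsilon$.

## 3 Optimal Uncertainty Sampling for Classification

We give two ways of training the predictor. For both, after at most $n$ examples, the output $\hat h$ and the number of queries satisfy

$$\operatorname{err}(\hat h)-\operatorname{err}(h)\le C_0\,\frac{L\mu+N/\mu}{n},\tag{3}$$

$$N\le C_0\big(n\rho_h(\mu)+L\mu^2\big).\tag{4}$$

Here $h$ is a benchmark classifier, $L$ measures the size of the class, and $C_0\ge1$ is universal. We then use these inequalities to choose $\mu$, and show that the resulting label complexity is optimal.

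### 3.1 Well-specified Models

Let $\mathcal F$ be a class of maps from $\mathcal X$ to probability vectors, over which the likelihood attains its maximum.

> **Algorithm 1: Uncertainty Sampling with Retraining**
>
> **Input:** $\mathcal F$, parameter $\mu\ge2$, horizon $n=2^T\ge2$, any $f_0\in\mathcal F$.
>
> For $l=1,\dots,T$:
> 1. Read $n_l=2^{l-1}$ new examples. Query each with probability $\sigma_\mu(\operatorname{gap}(f_{l-1}(x)))$.
> 2. Let $f_l\in\mathcal F$ maximize the likelihood of the labels just queried.
>
> **Output:** the classifier $\hat h$ that predicts a most likely label under $f_T$.

A *cover* of $\mathcal F$ is a finite set $\mathcal F_0$ of such maps in which every $f\in\mathcal F$ has a neighbor $f'$ with $e^{-1/n}f'\le f\le e^{1/n}f'$, for all inputs and labels. A finite class is its own cover.

**Theorem 1.** *Suppose that $x\mapsto(P_j(x))_j$ belongs to $\mathcal F$. Let $\mathcal F_0$ be a cover and $L=\ln(8|\mathcal F_0|/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies (3) and (4) with $h=h^\star$.*

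*Proof sketch.* The full proof is in Appendix B. The danger is a region where the model is confident and wrong, and which is therefore rarely queried. Under (1), the inverse query probability grows only linearly with the model's error, while the information in a label grows quadratically. Let $A_l$ be the mean error of $f_l$, counted only where it is large relative to the true margin. We obtain $A_l^2\le a_l(3A_l+A_{l-1})$, with $a_l$ roughly $L\mu/n_l$. Hence $A_l=O(a_l)$, which controls both the risk and the number of unnecessary queries. ∎

**Discussion.** Consider multi-class logistic regression in $\mathbb R^d$ with $\|\theta\|\le B$ and $\|x\|\le R$. Its log-probabilities are $2R$-Lipschitz in $\theta$, so we may take $|\mathcal F_0|\le(1+4BRn)^{kd}$. Algorithm 1 then solves $\log_2n$ convex problems.

### 3.2 Extension to Arbitrary Noise

We now take any finite class $\mathcal H$ of classifiers and assume nothing about $\mathcal P$. The conditional probabilities can no longer be estimated. Instead, we choose forecasts against which no member of $\mathcal H$ can make much profit by betting.

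Each $h$ has several accounts. Account $0$ bets that $h$ is right when it contradicts our prediction. Account $j\ge1$ bets that we are too hesitant when $h$ agrees with us and our gap is below $r_j$. For $\mu=2^J$, set

$$r_j=2^j/\mu,\qquad\varphi_j(g)=(1-g/r_j)_+,\qquad j=1,\dots,J.$$

Given weights $W(h,j)>0$ and an input $x$, define for each label $i$

$$u_i=\sum_{h:\,h(x)=i}W(h,0),\qquad v_i=\sum_{l\ne i}u_l,\qquad a_i(g)=\sum_{h:\,h(x)=i}\ \sum_{j=1}^JW(h,j)\varphi_j(g).$$

We choose a prediction $\pi(x)$ and a gap $g(x)$ as follows.

- **Case 1.** If $a_i(0)\ge v_i$ for some $i$, take the first such $i$. Let $\pi$ be the point mass at $i$, and let $g$ be the smallest solution of $a_i(g)=v_i$ in $[0,1]$. A solution exists because $a_i$ is continuous and $a_i(1)=0$.
- **Case 2.** Otherwise, let $g=0$ and $\pi_i\propto u_iv_i/(v_i-a_i(0))$.

The corresponding forecast is $p_i=g\pi_i+(1-g)/k$. Its gap is $g$, and $\pi$ is supported on its most likely labels.

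> **Algorithm 2: Uncertainty Sampling under Arbitrary Noise**
>
> **Input:** $\mathcal H$, parameter $\mu=2^J\ge2$, horizon $n$. Initialize $W(h,j)=2^{-j}$ for $0\le j\le J$.
>
> For $t=1,\dots,n$:
> 1. Let $\pi_t(\cdot)$ and $g_t(\cdot)$ be given by the current weights. Compute $g$, $u$ and $v$ at $x_t$.
> 2. Independently draw $i\sim\pi_t(x_t)$ and $z_t\sim\operatorname{Bernoulli}(\sigma_\mu(g))$.
> 3. If $z_t=1$, query $y=y_t$. Multiply each $W(h,j)$ by $1+\gamma X(h,j)$, where $\gamma=(g+1/\mu)/16$ and
>
> $$X(h,0)=\mathbf 1_{h(x_t)\ne i}\,\big(\mathbf 1_{y=h(x_t)}-\mathbf 1_{y=i}+g\big),$$
>
> $$X(h,j)=\mathbf 1_{h(x_t)=i}\,\varphi_j(g)\,\big(\mathbf 1_{y=i}-\mathbf 1_{y\ne i}\,u_y/v_i-g\big),\qquad j\ge1.$$
>
> **Output:** the randomized classifier $\hat h=\frac1n\sum_{t=1}^n\pi_t$.

If $v_i=0$, then every $h$ predicts $i$ and $g=1$. In that case all payoffs $X(h,j)$ are taken to be zero.

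**Theorem 2.** *Let $\mathcal P$ be any distribution and $L=\ln(8|\mathcal H|/\delta)$. With probability at least $1-\delta$, Algorithm 2 satisfies (3) and (4) for all $h\in\mathcal H$ and all $n\ge1$.*

*Proof sketch.* The full proof is in Appendix C. The two cases make the total weight a martingale, so no account grows much. The step size cancels the sampling probability, since $\gamma\sigma_\mu(g)=1/(16\mu)$. Each account therefore grows, in expectation and to first order, as if all labels were seen. For account $0$, the term $+g$ pays for the variance caused by rare queries, which gives (3). For account $j$, we find that $m_h$ averages $O(r_j)$ over the examples with gap below about $r_j$. Such a set is controlled by $b_h$ and by the mass of small margins. Summing over $j$ gives (4). ∎

**Discussion.** The right side of (3) is observable. With a budget of $N\ge L$ labels, take $\mu\asymp\sqrt{N/L}$ and run until the budget is spent. The excess error is then $O\big((N/n)\sqrt{L/N}\big)$: the usual passive rate for $N$ labels, multiplied by the fraction of examples queried.

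Each step takes $O(|\mathcal H|\log\mu+k)$ operations, which is prohibitive for large classes. Some such cost is expected, since learning halfspaces to small excess error is cryptographically hard even under bounded noise [26].

### 3.3 Choosing the Sampling Parameter

We double $\mu$ until a run stays within its budget. At stage $s=1,2,\dots$, use fresh examples and set

$$\mu=2^s,\qquad\delta_s=\frac{\delta}{s(s+1)},\qquad L_s=\ln\frac{8|\mathcal H|}{\delta_s}.$$

Let $n$ be the smallest power of two that is at least $3C_0^2L_s\mu/\varepsilon$. Run Algorithm 2, and abandon the stage if it is about to exceed $2C_0L_s\mu^2$ queries. Return the output of the first completed stage.

**Theorem 3.** *This procedure is $(\varepsilon,\delta)$-correct for $\mathcal H$. For any distribution $\mathcal P$, put*

$$\mu_\star=\min_{h\in\mathcal H}\mu_h(\varepsilon),\qquad\Lambda=\ln\frac{8|\mathcal H|}\delta+\ln\ln\frac e\varepsilon.$$

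*The procedure uses $O(\Lambda\mu_\star^2)$ labels and $O(\Lambda\mu_\star/\varepsilon)$ unlabeled examples, both in expectation and with probability at least $1-\delta$.*

*For a finite well-specified class $\mathcal F$, the same error and cost bounds hold with Algorithm 1, with $|\mathcal F|$ in place of $|\mathcal H|$ and $\mu_\star=\mu_{h^\star}(\varepsilon)$.*

*Proof sketch.* By (3), a completed stage has excess error at most $\varepsilon$. By (4), a stage is completed once $\rho_h(\mu)$ is below a small multiple of $\varepsilon\mu$. By (2), this happens for $\mu=O(\mu_\star)$. Appendix D gives the details and proves the next corollary. ∎

**Corollary 4.** *Let $\mathcal H$ have Natarajan dimension $D\ge1$ and satisfy the usual measurability conditions. After selecting a finite subclass from unlabeled data, the same procedure has, with probability at least $1-2\delta$, excess error at most $2\varepsilon$ and label cost*

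$$O\Big(\big(D\ln(k/\varepsilon)+\ln(1/\delta)\big)\inf_{h\in\mathcal H}\mu_h(\varepsilon)^2\Big).$$

For $k=2$, $D$ is the VC dimension. For $k$-class linear classifiers in $\mathbb R^d$, $D=O(kd)$.

### 3.4 Matching Lower Bounds

**Theorem 5.** *There are universal constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $\delta\le1/20$.*

*Let $\mathcal P$ have a non-atomic marginal, and suppose that $\max_jP_j(x)\ge\kappa$ for all $x$. Put $\mu_\star=\mu_{h^\star}(\varepsilon)$. For every integer $D\ge1$, there is a class $\mathcal H\ni h^\star$ with $|\mathcal H|\le\varepsilon^{-D}$ for which every $(\varepsilon,\delta)$-correct pool-based learner satisfies:*

1. *$\mathbb E_{\mathcal P}N\ge c\kappa\,\mu_\star^2\ln(1/\delta)$.*
2. *$\mathbb E_{\mathcal P'}N\ge c\kappa\,\mu_\star^2D$ for some $\mathcal P'$ with the same marginal, whose Bayes classifier lies in $\mathcal H$ and has margin at least $m_{h^\star}/2$ everywhere.*

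*Moreover, let $\nu$ be any law on $[-1,1]$ with non-negative mean. There is a class $\mathcal H$ with $|\mathcal H|\le1/\varepsilon$, and an $h\in\mathcal H$, for which every $(\varepsilon,\delta)$-correct pool-based learner satisfies:*

3. *$\mathbb E N\ge c\,\mu_h(\varepsilon)^2\ln(1/\delta)$ under some distribution for which $m_h$ has law $\nu$.*

*Proof sketch.* The full proof is in Appendix E. Cut the region with margin about $s$ into blocks of mass about $\varepsilon/s$. Changing the best label on one block matters at accuracy $\varepsilon$, and each query there reveals $O(s^2/\kappa)$ information. Every block must therefore be examined, and the costs add up to order $\kappa\mu_\star^2\ln(1/\delta)$. For part 3, we interleave positive and negative margins so finely that a region of mass $b_h$ looks like pure noise. ∎

**On Optimality.** One may always take $\kappa=1/k$, and part 3 has no dependence on $k$. For $D=1$ and $\delta\le\varepsilon$, Theorem 3 gives $O(\mu_\star^2\ln(1/\delta))$ labels. This matches part 3 up to a universal constant, and part 1 up to $O(1/\kappa)$.

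For $k=2$, the class in part 2 has VC dimension at most $D$ and consists of halfspaces in $2D+1$ features. The dimension dependence in Corollary 4 is thus optimal up to a factor $\ln(1/\varepsilon)$, already for linear classifiers.

**Discussion.** The proof also shows where the labels must go. On each block at margin level $s$, a correct learner makes $\Omega(\kappa\ln(1/\delta)/(\varepsilon s))$ expected queries per unit of probability mass. In this sense the inverse-linear decay of (1) in the top-two gap is forced.

## 4 Examples

We evaluate (2) for several kinds of noise. Write $m=m_h$. In this section, constants may depend on the Tsybakov parameters.

**Bounded noise.** If $m\ge a>0$, then $\rho_h(\mu)\le1/(a\mu)$, so $\mu_h^2\le1/(a\varepsilon)$.

**Tsybakov noise.** Suppose that $\mathbb P(m\le t)\le At^\alpha$ for all $t\ge0$, with $\alpha>0$. Then $b_h=0$, and

$$\mathbb E\,\sigma_\mu(m)\le\frac1{1+\mu}+\int_0^1\frac{A\mu t^\alpha}{(1+\mu t)^2}\,dt.$$

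Hence $\mu_h^2=O(R_\alpha(\varepsilon))$, where

$$R_\alpha(\varepsilon)=\begin{cases}\varepsilon^{-2/(1+\alpha)},&\alpha<1,\\ \varepsilon^{-1}\ln(1/\varepsilon),&\alpha=1,\\ \varepsilon^{-1},&\alpha>1.\end{cases}$$

These are the exponents of [4] for classes with infinite star number.

**Small error.** If $\operatorname{err}(h)=\beta$, then $\mathbb E(1-m)\le2\beta$. Thus $b_h\le2\beta$ and $\mathbb P(m\le1/2)\le4\beta$. This gives $\rho_h(\mu)\le6\beta+2/\mu$, and so $\mu_h^2=O(\beta^2/\varepsilon^2+1/\varepsilon)$. The leading term has the form found in [5].

**Noisy and misspecified data.** Start from Tsybakov noise and change the conditional probabilities arbitrarily on a set of mass $\xi$. If $\mathbb E[wm]\le0$, then $\mathbb Ew\le\xi+At^\alpha+\xi/t$ for every $t>0$. Therefore $b_h=O(\xi^{\alpha/(1+\alpha)})$, and

$$\mu_h^2=O\big(\xi^{2\alpha/(1+\alpha)}\varepsilon^{-2}+R_\alpha(\varepsilon)\big).$$

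For $\alpha=1$ and $\xi=\sqrt\varepsilon$, this is $O(\varepsilon^{-3/2})$. The Bayes classifier need not lie in $\mathcal H$, so the Tsybakov bounds of [4] do not apply. The error $\beta$ can be constant, in which case the bound of [5] is of order $\varepsilon^{-2}$.

## 5 Conclusion

We have shown that one scalar equation determines the label cost of active learning for a given noise distribution, in the worst case over classes. Uncertainty sampling with the rule (1) attains this cost without knowing the noise. Two problems remain open here: closing the logarithmic gap in the dimension term, and obtaining Theorem 2 when the class is accessed only through empirical risk minimization.

## References

[1] D. Lewis and W. Gale. A sequential algorithm for training text classifiers. *SIGIR*, 1994.

[2] A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. *ICML*, 2022. arXiv:2110.15784.

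[3] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.

[4] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[5] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[6] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[7] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford and R. Schapire. Efficient and parsimonious agnostic active learning. *NeurIPS*, 2015.

[8] J. Katz-Samuels, J. Zhang, L. Jain and K. Jamieson. Improved algorithms for agnostic pool-based active classification. *ICML*, 2021.

[9] Y. Zhu and R. Nowak. Efficient active learning with abstention. *NeurIPS*, 2022.

[10] A. Sekhari, K. Sridharan, W. Sun and R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.

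[11] A. Ganju, S. Aiyer, V. Sriraman and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.

[12] N. Cesa-Bianchi, C. Gentile and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 2006.

[13] S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*, 2018.

[14] S. Liu and X. Li. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719, 2023.

[15] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[16] D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[17] D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

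[18] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[19] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[20] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

[21] S. Dasgupta. Coarse sample complexity bounds for active learning. *NeurIPS*, 2005.

[22] M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.

[23] M. Raginsky and A. Rakhlin. Lower bounds for passive and active learning. *NeurIPS*, 2011.

[24] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[25] R. T. Rockafellar and J. Royset. On buffered failure probability in design and optimization of structures. *Reliability Engineering & System Safety*, 2010.

[26] I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

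[27] D. Haussler and P. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*, 1995.

[28] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

# Appendix

## A Preliminary Lemmas

We write $\tau=1/\mu$, so that $\sigma_\mu(g)=\tau/(\tau+g)$ for $g\ge0$. The symbol $\mathbb E_t$ denotes expectation given everything before $x_t$ is drawn. Let $\bar N=\sum_t\mathbb E_tz_t$, summed over the examples read so far. Expectations of learned functions are taken over a fresh example. Note that $L\ge2$.

We use Ville's inequality: a non-negative supermartingale with initial value $M_0$ ever exceeds $a$ with probability at most $M_0/a$.

**Lemma 1.** *With probability at least $1-\delta/2$, at all times, $N\le2\bar N+L$ and $\bar N\le2N+2L$.*

*Proof.* For real $\lambda$, we have $\mathbb E_te^{\lambda z_t}\le\exp((e^\lambda-1)\mathbb E_tz_t)$. Taking $\lambda=\pm1$ shows that $\exp(N-2\bar N)$ and $\exp(\bar N/2-N)$ are supermartingales. Apply Ville's inequality to each, using $L\ge\ln(4/\delta)$. ∎

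Thus it suffices to prove (3) and (4) with $\bar N$ in place of $N$, with failure probability at most $\delta/2$.

**Lemma 2.** *Let $r>0$, $a\ge0$ and $w:\mathcal X\to[0,1]$. If $\mathbb E[w(m_h-2r)]\le a$, then*

$$\mathbb Ew\le a/r+3\,\mathbb P(m_h\le6r)+4b_h.$$

*Proof.* We may assume $\mathbb Ew>a/r$, so that $\mathbb E[wm_h]\le3r\,\mathbb Ew$. Put $w_1=w\mathbf 1_{m_h\le6r}$ and $w_2=w-w_1$. If $\mathbb Ew_2\le2\mathbb Ew_1$, then $\mathbb Ew\le3\,\mathbb P(m_h\le6r)$. Otherwise $\mathbb Ew\le\frac32\mathbb Ew_2$, and

$$\mathbb E[wm_h]\le\tfrac92r\,\mathbb Ew_2\le\tfrac34\mathbb E[w_2m_h].$$

This says that $\mathbb E[(w_1+w_2/4)m_h]\le0$. Hence $\mathbb Ew/4\le\mathbb E(w_1+w_2/4)\le b_h$. ∎

## B Well-specified Models

*Proof of Theorem 1.* Write $m=m_{h^\star}\ge0$, $g_l=\operatorname{gap}(f_l)$ and $\Delta_l(x)=\|f_l(x)-P(x)\|_1$. Since $\operatorname{gap}(p)=\max_i\min_{j\ne i}(p_i-p_j)$, we have $|g_l-m|\le\Delta_l$. For $0\le l\le T$, set

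$$L_l=L+T-l,\qquad a_l=24\mu L_l/n_l,$$

with the convention $n_0=1/2$. Then $a_{l-1}\le3a_l$.

**Estimation error.** Condition on the epochs before $l$. For $f'\in\mathcal F_0$, let

$$H^2(x)=\sum_j\Big(\sqrt{f'_j(x)}-\sqrt{P_j(x)}\Big)^2.$$

Taking a product over the examples of epoch $l$,

$$\mathbb E\prod_t\Big(\frac{f'_{y_t}(x_t)}{P_{y_t}(x_t)}\Big)^{z_t/2}=\Big(1-\tfrac12\mathbb E[\sigma_\mu(g_{l-1})H^2]\Big)^{n_l}.$$

By Markov's inequality and a union bound, all these products are at most $\exp\big(L_l-\frac{n_l}2\mathbb E[\sigma_\mu(g_{l-1})H^2]\big)$, except with probability $|\mathcal F_0|e^{-L_l}$. These failure probabilities sum to at most $\delta/4$ over $l$.

Take $f'$ to be the neighbor of $f_l$. Its product is at least $e^{-1/2}$, because $f_l$ has at least the likelihood of the true model. Thus $n_l\,\mathbb E[\sigma_\mu(g_{l-1})H^2]\le2L_l+1$. Also $\Delta_l\le2H+2/n$. It follows that $\mathbb E[\sigma_\mu(g_{l-1})\Delta_l^2]\le24L_l/n_l$, and so

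$$\mathbb E\,\frac{\Delta_l^2}{\tau+m+\Delta_{l-1}}\le a_l.\tag{5}$$

**Recursion.** Let $G_l=\{\Delta_l\ge(\tau+m)/2\}$ and $A_l=\mathbb E[\Delta_l\mathbf 1_{G_l}]$. On $G_l$,

$$\tau+m+\Delta_{l-1}\le\tfrac32(\tau+m)+\Delta_{l-1}\mathbf 1_{G_{l-1}}\le3\Delta_l+\Delta_{l-1}\mathbf 1_{G_{l-1}}.$$

Cauchy–Schwarz and (5) give $A_l^2\le a_l(3A_l+A_{l-1})$. Initially $A_0\le2\le6a_0$. If $A_{l-1}\le6a_{l-1}$, then $A_l^2\le3a_lA_l+18a_l^2$, which implies $A_l\le6a_l$. Therefore $A_l\le6a_l$ for all $l$.

**Excess error.** Where $\hat h\ne h^\star$, the conditional excess error lies between $m$ and $\Delta_T$. Outside $G_T$, the inequality $m\le\Delta_T$ forces $m<\tau$ and $\Delta_T<\tau$. The excess error is therefore at most $A_T+\tau\,\mathbb P(m<\tau)$.

We have $\tau\,\mathbb P(G_{T-1})\le2A_{T-1}$. Outside $G_{T-1}$, the condition $m<\tau$ gives $g_{T-1}<2\tau$, hence $\sigma_\mu(g_{T-1})>1/3$. Finally, $\bar N\ge\frac n2\,\mathbb E\sigma_\mu(g_{T-1})$. Combining these facts,

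$$\operatorname{err}(\hat h)-\operatorname{err}(h^\star)\le A_T+2A_{T-1}+\frac{6\bar N}{\mu n}\le42a_T+\frac{6\bar N}{\mu n}.$$

Since $a_T=48L\mu/n$, Lemma 1 gives (3).

**Number of queries.** Put $\rho=\mathbb E\sigma_\mu(m)\le\rho_{h^\star}(\mu)$. Outside $G_l$ we have $\tau+g_l\ge(\tau+m)/2$, so $\sigma_\mu(g_l)\le2\sigma_\mu(m)$. By Cauchy–Schwarz,

$$\mathbb P(G_l)^2\le\mathbb E[(\tau+m)\mathbf 1_{G_l}]\;\mathbb E\frac1{\tau+m}\le2A_l\mu\rho\le\frac{288\,\mu^2\rho L_l}{n_l}.$$

Consequently,

$$\bar N=\sum_{l=0}^{T-1}2n_l\,\mathbb E\sigma_\mu(g_l)\le2n\rho+2\sum_{l=0}^{T-1}\sqrt{288\,\mu^2\rho\,L_ln_l}.$$

As $L_ln_l\le Ln(1+T-l)2^{-(T-l)}$, the last sum is $O\big(\sqrt{n\rho\cdot L\mu^2}\big)=O(n\rho+L\mu^2)$. Lemma 1 gives (4). ∎

## C Classification under Arbitrary Noise

Let $i_t$, $\gamma_t$ and $X_t(h,j)$ be the quantities at step $t$. We define the payoffs using $y_t$ whether or not it is queried. Since $|X_t|\le2$ and $\gamma_t\le3/32$, all weights stay positive.

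**Lemma 3.** *With probability at least $1-\delta/2$, for all $h\in\mathcal H$, $0\le j\le J$ and $n\ge1$,*

$$\sum_{t=1}^n\mathbb E_t\big[X_t(h,j)-2\gamma_tX_t(h,j)^2\big]\le32\mu(L+j).$$

*Proof.* Fix the weights, $x$ and $y$. For a prediction $i$ with $v_i>0$, summing the definitions of the payoffs gives

$$\sum_{h,j}W(h,j)X(h,j)=\big(v_i-a_i(g)\big)\Big(\mathbf 1_{y\ne i}\frac{u_y}{v_i}-\mathbf 1_{y=i}+g\Big).$$

In Case 1 this is zero, and the sum is also zero when $v_i=0$. In Case 2 we have $g=0$, and the average over $i\sim\pi$ is proportional to

$$\sum_iu_i\big(\mathbf 1_{y\ne i}\,u_y-\mathbf 1_{y=i}\,v_i\big)=v_yu_y-u_yv_y=0.$$

The total weight is therefore a non-negative martingale, starting below $2|\mathcal H|$. Except with probability $\delta/4$, it never exceeds $e^L$. On that event, writing $Y_t=z_t\gamma_tX_t(h,j)$,

$$\prod_{t\le n}(1+Y_t)\le2^je^L.\tag{6}$$

For $Y\ge-1/2$ we have $(1+Y)^{-1}\le1-Y+2Y^2$. Hence

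$$\prod_{t\le n}\frac{\exp\big(\mathbb E_t[Y_t-2Y_t^2]\big)}{1+Y_t}$$

is a non-negative supermartingale. It never exceeds $2^je^L$, except with probability $2^{-j}e^{-L}$. These failure probabilities sum to at most $\delta/4$ over $(h,j)$. Multiplying by (6) and taking logarithms gives

$$\sum_{t\le n}\mathbb E_t[Y_t-2Y_t^2]\le2(L+j).$$

Given the past and $x_t$, the variable $z_t$ is independent of $(y_t,i_t)$, and $z_t\gamma_t$ has mean $1/(16\mu)$. Thus $\mathbb E_t[Y_t-2Y_t^2]=\mathbb E_t[X_t-2\gamma_tX_t^2]/(16\mu)$. ∎

*Proof of Theorem 2.* Work on the events of Lemmas 1 and 3, and fix $h$ and $n$. Inside $\mathbb E_t$, functions are evaluated at $x_t$. We have

$$2\gamma_tX_t(h,0)^2\le\mathbf 1_{h\ne i_t}\frac{g_t+\tau}2,\qquad2\gamma_tX_t(h,j)^2\le\mathbf 1_{h=i_t}\,\varphi_j(g_t)\frac{g_t+\tau}2\quad(j\ge1).$$

For $j=0$, Lemma 3 gives

$$\sum_t\mathbb E_t\Big[\mathbf 1_{h\ne i_t}\Big(P_h-P_{i_t}+\frac{g_t-\tau}2\Big)\Big]\le32\mu L.\tag{7}$$

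Now let $j\ge1$. If $h(x)=i$ and $v_i>0$, then $P_i-\sum_{l\ne i}P_lu_l/v_i\ge m_h$. If $\varphi_j(g)>0$, then $g+(g+\tau)/2\le2r_j$, because $g<r_j$ and $\tau\le r_j/2$. Lemma 3 therefore gives

$$\sum_t\mathbb E_t\big[\mathbf 1_{h=i_t}\,\varphi_j(g_t)(m_h-2r_j)\big]\le32\mu(L+j).\tag{8}$$

**Excess error.** We have $\mathbb E_t[P_h-P_{i_t}]=\operatorname{err}(\pi_t)-\operatorname{err}(h)$ and $(\tau-g)_+\le\tau\sigma_\mu(g)$. By (7),

$$n\big(\operatorname{err}(\hat h)-\operatorname{err}(h)\big)\le32\mu L+\frac{\bar N}{2\mu}.$$

Lemma 1 gives (3).

**Number of queries.** Let $q_t(x)$ be the probability that $\pi_t(x)$ assigns to $h(x)$. Define

$$w_j(x)=\frac1n\sum_t\big[1-q_t(x)+q_t(x)\varphi_j(g_t(x))\big].$$

Then $\frac1n\sum_t\varphi_j(g_t)\le w_j\le1$. When $h\ne i_t$, the expression in parentheses in (7) is at least $m_h-2r_j$. Adding (7) and (8) thus gives

$$\mathbb E[w_j(m_h-2r_j)]\le32\mu(2L+j)/n.$$

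Lemma 2 is deterministic, so it applies to the learned function $w_j$. It yields

$$n\,\mathbb Ew_j\le32\mu^22^{-j}(2L+j)+3n\,\mathbb P(m_h\le6r_j)+4nb_h.\tag{9}$$

We next claim that, for $g\in[0,1]$,

$$\sigma_\mu(g)\le\frac2\mu+8\sum_{j=1}^J2^{-j}\varphi_j(g).\tag{10}$$

For $g\ge1/2$, the first term suffices. Otherwise take the smallest $j$ with $r_j\ge2g$, so that $\varphi_j(g)\ge1/2$. Either $j=1$ or $r_j<4g$, and in both cases $\sigma_\mu(g)\le4\cdot2^{-j}$. This proves (10).

For every $m\in[-1,1]$ we also have

$$\frac2\mu\le3\sigma_\mu(m),\qquad\sum_{j\ge1}2^{-j}\mathbf 1_{m\le6r_j}\le13\,\sigma_\mu(m).$$

Indeed, the sum is at most $1$, and it is at most $12/(\mu m)$ when $m>0$. Finally, $\sum_{j\ge1}4^{-j}(2L+j)=2L/3+4/9\le L$. Combining these bounds with (9) and (10),

$$\bar N\le256L\mu^2+315\,n\,\mathbb E\sigma_\mu(m_h)+32\,nb_h.$$

Lemma 1 gives (4). ∎

## D Choosing the Sampling Parameter

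*Proof of Theorem 3.* Apply Theorem 2 to each stage as if it were run to the end. The actual run agrees with this one until it is abandoned. Since $\sum_s\delta_s=\delta$, inequalities (3) and (4) hold at every stage with probability at least $1-\delta$. On this event, a completed stage has excess error at most

$$C_0(1+2C_0)L_s\mu/n\le\varepsilon.$$

Let $h$ attain $\mu_\star$, and let $s_\star$ be the first stage with $2^s\ge6C_0^2\mu_\star$. At any stage $s\ge s_\star$, we have $\rho_h(\mu)\le\rho_h(\mu_\star)=\varepsilon\mu_\star$ and $n\le6C_0^2L_s\mu/\varepsilon$. Thus $n\rho_h(\mu)\le L_s\mu^2$, and the stage is completed whenever (4) holds.

We have $2^{s_\star}=O(\mu_\star)=O(1/\varepsilon)$, so $L_{s_\star}=O(\Lambda)$. Summing the budgets and horizons up to $s_\star$ gives the high-probability bounds.

Since $s_\star\ge3$, each stage from $s_\star$ on is abandoned with conditional probability at most $1/12$. From one such stage to the next, $L_s\mu^2$ and $L_s\mu$ grow by a factor of at most $8$. The expected costs are therefore of the same order, and the procedure stops almost surely.

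For Algorithm 1, use Theorem 1 in the same argument. ∎

*Proof of Corollary 4.* We use two standard facts.

- A class of Natarajan dimension $D$ induces at most $(eMk^2/D)^D$ labelings on $M\ge D$ points [27].
- For a family of sets with growth function $\Pi$, a sample of size $M\ge8/\varepsilon$ misses some member of mass greater than $\varepsilon$ with probability at most $2\Pi(2M)2^{-\varepsilon M/2}$ [28].

Apply these to the sets $\{h\ne h'\}$ for $h,h'\in\mathcal H$, with $M$ a sufficiently large multiple of $(D\ln(k/\varepsilon)+\ln(1/\delta))/\varepsilon$. Let $\mathcal H'$ contain one classifier for each labeling of an unlabeled sample of size $M$. Then $\ln|\mathcal H'|=O(D\ln(k/\varepsilon)+\ln(1/\delta))$. With probability at least $1-\delta$, every $h\in\mathcal H$ has an $h'\in\mathcal H'$ with $\mathbb P(h\ne h')\le\varepsilon$.

It remains to compare critical parameters. Let $\mu=\mu_h(\varepsilon)\ge1$. If $\mathbb E[wm_{h'}]\le0$, then $\tilde w=w\mathbf 1_{h=h'}$ satisfies $\mathbb E[\tilde wm_h]\le\varepsilon$. Lemma 2 with $r=1/\mu$ gives

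$$b_{h'}\le\varepsilon+\varepsilon\mu+21\,\mathbb E\sigma_\mu(m_h)+4b_h.$$

Also $\mathbb E\sigma_\mu(m_{h'})\le\varepsilon+\mathbb E\sigma_\mu(m_h)$. Hence $\rho_{h'}(25\mu)\le\rho_{h'}(\mu)\le25\varepsilon\mu$, and so $\mu_{h'}(\varepsilon)\le25\mu_h(\varepsilon)$. Apply Theorem 3 to $\mathcal H'$. ∎

## E Lower Bounds

We use the standard change-of-measure bound for adaptive sampling (see [24]). Suppose that $\mathcal P$ and $\mathcal P'$ have the same marginal. Then the Kullback–Leibler divergence between the laws of the learner's output under them is at most

$$\mathbb E_{\mathcal P}\sum_{t\text{ queried}}\operatorname{KL}\big(P(x_t)\,\|\,P'(x_t)\big).\tag{11}$$

This follows by conditioning on the pool and the learner's randomness, then applying the chain rule and data processing.

*Proof of Theorem 5.* Write $m=m_{h^\star}$ and $\tau=1/\mu_\star$. Since $b_{h^\star}=\mathbb P(m=0)\le\mathbb E\sigma_{\mu_\star}(m)$, equation (2) gives

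$$\mathbb E\frac1{\tau+m}\ge\frac{\varepsilon\mu_\star^2}2.$$

Put $K=640$. As $\mu_\star(1+\mu_\star)\ge1/\varepsilon$, a small enough $\varepsilon_0$ ensures $2K\tau\le1$.

**Blocks.** Let $s_0$ be the power of two in $[K\tau,2K\tau)$. Define layers $A_{s_0}=\{m\le s_0\}$ and $A_s=\{s/2<m\le s\}$ for $s=2s_0,4s_0,\dots,1$. On $A_s$ we have $s\le2K(\tau+m)$.

Since the marginal is non-atomic, we can cut $\lfloor s\,\mathbb P(A_s)/(60\varepsilon)\rfloor$ disjoint blocks of mass $60\varepsilon/s$ from each $A_s$. Call all these blocks $S_1,\dots,S_I$, with levels $s_1,\dots,s_I$. Then $I\le1/(60\varepsilon)$, and

$$V:=\sum_{i=1}^Is_i^{-2}\ge\sum_s\Big(\frac{\mathbb P(A_s)}{60\varepsilon s}-\frac1{s^2}\Big)\ge\mu_\star^2\Big(\frac1{240K}-\frac4{3K^2}\Big)=\frac{\mu_\star^2}{480K}.\tag{12}$$

**Perturbations.** Let $h'(x)\ne h^\star(x)$ be a second most likely label. For $x\in S_i$, put $u=s_i/2$ and $\lambda=(m+u)/(1+m)$. Then $u\le\lambda\le3s_i/2$ and $1-\lambda\ge1/4$. With $e_j$ the point mass at label $j$, define

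$$P^+=(1-\lambda)P+\lambda e_{h^\star},\qquad P^-=(1-\lambda)P+\lambda e_{h'}.$$

Under $P^+$, the label $h^\star$ is best, with margin at least $u$. Under $P^-$, the label $h'$ is best, with margin $\lambda-(1-\lambda)m=u$. In both cases the margin is at least $m/2$, and the best label $j$ has probability at least $\kappa/4$. Bounding KL by the $\chi^2$ divergence,

$$\operatorname{KL}(P\,\|\,P^\pm)\le\lambda^2\Big(\frac1{P^\pm_j}+\frac1{1-\lambda}\Big)\le\frac{8\lambda^2}\kappa\le\frac{18s_i^2}\kappa.\tag{13}$$

**The class.** Split each $S_i$ into $D$ cells $S_{i1},\dots,S_{iD}$ of equal mass. Consider states $\omega=(\omega_1,\dots,\omega_D)$, where each $\omega_l$ is either $0$ or a pair $(i,\pm)$. The distribution $\mathcal P^\omega$ uses $P^\pm$ on $S_{il}$ when $\omega_l=(i,\pm)$, and agrees with $\mathcal P$ elsewhere.

Let $\mathcal H$ consist of the classifiers obtained from $h^\star$ by switching to $h'$ on at most one cell for each $l$. It contains a Bayes classifier of every $\mathcal P^\omega$, and $|\mathcal H|\le(I+1)^D\le\varepsilon^{-D}$.

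For a set $S$, let $F(S)\in[0,1]$ be the average over $x\in S$ of the probability that the output predicts $h^\star(x)$.

**Part 1.** Perturb the whole block $S_i$ with one sign. The excess error is at least $30\varepsilon F(S_i)$ for the sign $-$, and at least $30\varepsilon(1-F(S_i))$ for the sign $+$. By correctness, the event $\{F(S_i)\ge1/2\}$ has probability at most $\delta$ under the first perturbation. Its complement has probability at most $\delta$ under the second.

One of these two events has probability at least $1/2$ under $\mathcal P$. For the corresponding perturbation, the divergence between the output laws is at least $\frac12\ln\frac1{4\delta}$. By (11) and (13), the expected number of queries in $S_i$ under $\mathcal P$ is at least

$$\frac{\kappa}{36s_i^2}\ln\frac1{4\delta}.$$

Sum over $i$, and use (12) and $\delta\le1/20$.

**Part 2.** Let $q_i=s_i^{-2}/V$. Draw the $\omega_l$ independently, giving probability $1/2$ to $0$ and $q_i/4$ to each of $(i,+)$ and $(i,-)$. Let $Z_l$ equal $0$, $F(S_{il})$ or $1-F(S_{il})$ according as $\omega_l$ is $0$, $(i,-)$ or $(i,+)$. Put $Z=\frac1D\sum_lZ_l\in[0,1]$. The excess error is at least $30\varepsilon Z$, so correctness gives

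$$\mathbb EZ\le1/30+\delta\le1/12.$$

Fix $i$, $l$ and all states other than $\omega_l$. Let $n_{il}$ be the expected number of queries in $S_{il}$ when $\omega_l=0$. Compare each of the states $(i,\pm)$ with the state $0$. By (11), (13) and Pinsker's inequality,

$$\mathbb E_{(i,-)}F(S_{il})+\mathbb E_{(i,+)}\big[1-F(S_{il})\big]\ge1-6\sqrt{s_i^2n_{il}/\kappa}.$$

Average this over the other states, over $i\sim q$, and over $l$. Since $\mathbb P(\omega_l=0)=1/2$, we have $\sum_{i,l}\mathbb En_{il}\le2\,\mathbb EN$. Jensen's inequality then gives

$$\mathbb EZ\ge\frac14\Big(1-6\sqrt{\frac{2\,\mathbb EN}{\kappa DV}}\Big).$$

Thus $\mathbb EN\ge\kappa DV/162$. Some $\mathcal P^\omega$ attains at least this average, and (12) proves part 2.

**Part 3.** Let $Q$ be the quantile function of $\nu$, and put

$$b=\max\Big\{t\in[0,1]:\int_0^tQ\le0\Big\}.$$

Among weights $w$ of mean $t$, the least value of $\mathbb E[wm_h]$ is $\int_0^tQ$. Hence $b_h=b$ whenever $m_h$ has law $\nu$. As $\nu$ has non-negative mean, $\int_0^bQ=0$ and $Q>0$ on $(b,1)$.

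Take $x$ uniform on $[0,1]$ and $h\equiv1$. Any function $m:[0,1]\to[-1,1]$ defines a distribution with $m_h=m$, through $P_1=(1+m)/2$ and $P_2=(1-m)/2$. Let $\bar{\mathcal P}$ correspond to $\bar m(x)=Q(x)\mathbf 1_{x>b}$. Under $\bar{\mathcal P}$, the classifier $h$ is Bayes optimal and $b_h=b$. Moreover, $\sigma_\mu(\bar m)\ge\sigma_\mu(Q)$, so its critical parameter is at least that of $\nu$.

Apply part 1 to $\bar{\mathcal P}$ with $D=1$ and $\kappa=1/2$. This gives a class $\mathcal H\ni h$ and the required bound on $\mathbb E_{\bar{\mathcal P}}N$. If $b=0$, we are done.

Otherwise, for integers $M\ge1$, let $\mathcal P_M$ correspond to

$$m_M(x)=\begin{cases}Q\big(b\cdot\operatorname{frac}(Mx/b)\big),&x\le b,\\ Q(x),&x>b,\end{cases}$$

where $\operatorname{frac}$ denotes the fractional part. Each $m_M$ has law $\nu$. By periodicity and $\int_0^bQ=0$, we have $\int\psi\,m_M\to\int\psi\,\bar m$ for every integrable $\psi$.

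Let $N_n\le n$ count the queries made before the learner first queries an index larger than $n$. After averaging over its randomness and over $x_{n+1},x_{n+2},\dots$, this is a bounded function $\Psi(x_{1:n},y_{1:n})$ that does not depend on $M$. Therefore

$$\mathbb E_{\mathcal P_M}N_n=\sum_{y_{1:n}}\int\Psi(x_{1:n},y_{1:n})\prod_{t=1}^n\mathcal P_M(y_t\mid x_t)\,dx_{1:n}\;\longrightarrow\;\mathbb E_{\bar{\mathcal P}}N_n.$$

Indeed, the convergence holds when $\Psi$ is a product of functions of single coordinates. Linear combinations of such products are dense in $L^1([0,1]^n)$, and the conditional probabilities are bounded by one.

Since $N_n$ increases to $N$, we obtain $\sup_M\mathbb E_{\mathcal P_M}N\ge\mathbb E_{\bar{\mathcal P}}N$. Reducing the constant $c$ proves part 3. ∎

**Remark.** Parts 1 and 2 use correctness only on the distributions $\mathcal P^\omega$, of which there are $(2I+1)^D\le\varepsilon^{-D}$. They therefore also hold in the well-specified setting of Section 3.1.

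For $k=2$, no two points in cells with the same index $l$ can be shattered, so $\mathcal H$ has VC dimension at most $D$. To represent it by halfspaces, use labels $\pm1$ and number the cells by positive integers. Let $t(x)$ be the number of the cell containing $x$, or $0$ if there is none. Switching on a set $U$ of at most $D$ cells gives the classifier

$$\operatorname{sign}\Big(h^\star(x)\prod_{a\in U}\big((t(x)-a)^2-\tfrac14\big)\Big),$$

which is linear in the features $h^\star(x)\,\big(1,t(x),\dots,t(x)^{2D}\big)$.
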